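# How much throughput can small-angle route guidance add to topology-based boundary control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the throughput of an urban area described by the two-dimensional LWR model. As long as vehicles follow the direction field of the model, the boundary control of Tumash, Canudas-de-Wit and Delle Monache is optimal up to an arbitrarily small margin. We determine how much can be gained if vehicles may also be turned by an angle of at most $\delta$. For a straight field on a square and capacities bounded in $C^k$, $k\ge2$, the largest gain is of order $\delta^{k^2/(k^2+2k-2)}$, up to a logarithmic factor when $k\ge3$. The upper bound holds for every controller that does not raise the capacity, and it extends to curved fields under regularity assumptions. The lower bound comes from explicit steady states. For capacities obtained by Gaussian smoothing of a bounded density at scale $1/L$, the largest gain is of order $(\delta L)^{2/3}$ when $L^{-4}\le\delta\le L^{-1}$.

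## I. INTRODUCTION

The number of vehicles that can cross a congested district per unit time is a basic measure of any traffic control scheme. On a single road described by the LWR model [2], [3], it is limited by the narrowest point. The 2D-LWR model [4] carries this description over to a whole district, where vehicles move along a direction field interpolated from the street map. Its steady states were found in [5] by treating each integral curve as a separate road.

On this basis, Tumash, Canudas-de-Wit and Delle Monache [1] designed a control that maximizes the throughput: at the exit of every curve, the supply is set just below the smallest capacity on that curve. Later work added variable speed limits [6] and several direction layers [7]. Flows with a freely chosen direction under a fundamental diagram constraint have been optimized numerically [8].

The throughput of [1] is maximal only because no vehicle ever leaves its curve. Drivers on a street grid are not bound in this way, and route guidance can change their mean direction. In this paper we allow a change of at most $\delta$ and study the resulting gain $G(\delta)$. Our main contribution is the sharp exponent of this gain. For a straight field and capacities bounded in $C^k$, $k\ge2$, the largest gain is of order

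$$
\delta^{p_k},\qquad p_k=\frac{k^2}{k^2+2k-2}=\frac23,\ \frac9{13},\ \frac8{11},\ \frac{25}{33},\dots
$$

up to a power of $\ln(1/\delta)$. The gain can therefore be far larger than the angle that produces it.

We know of no earlier estimate of $G(\delta)$. The easy half of continuous max-flow min-cut duality [9], [10] reduces the upper bound to finding a curve of small variation that nearly minimizes the capacity on every line. Two known methods apply to that question. Approximation of concave functions [11] gives the exponent $2/3$. Yomdin's piecewise Taylor approximation [12], combined with Davenport–Schinzel bounds [14], [15], gives $k/(k+2)$. For every $k\ge3$, the exponent $p_k$ is larger than both. It is also smaller than the value $k/(k+1)$ suggested by a capacity with a single fast oscillation.

The new ingredients are a vernier effect between two oscillations (Lemma 2) and a refinement argument showing that no capacity does essentially better (Lemma 5).

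## II. MOTIVATION

### A. 2D-LWR model

On a compact domain $D$ with entry $\Gamma_{in}$ and exit $\Gamma_{out}$, the density obeys

$$
\partial_t\rho+\nabla\cdot\big(\Phi\,\vec d_\theta\big)=0,\qquad \Phi=v_{max}\,\rho\Big(1-\frac{\rho}{\rho_{max}}\Big),\qquad \vec d_\theta=(\cos\theta,\sin\theta). \tag{1}
$$

Here $v_{max}$ and $\rho_{max}$ are positive continuous functions of position. We write $c=v_{max}\rho_{max}/4$ for the capacity, called $\phi_{max}$ in [1]. Every flow $f\in[0,c]$ is carried by the congested density

$$
\rho=\tfrac12\rho_{max}\big(1+\sqrt{1-f/c}\,\big). \tag{2}
$$

Until Section III-B we take $D=[0,1]^2$ with coordinates $(\xi,\eta)$ and $\theta=0$. The entry is $\xi=0$, the exit is $\xi=1$, and the other two sides are closed. Put

$$
m(\eta)=\min_\xi c(\xi,\eta),
$$

and let $\xi^*(\eta)$ be the leftmost minimizer. We call $(\xi^*(\eta),\eta)$ a *bottleneck point*. The target state of [1] has throughput $\int_0^1 m\,d\eta$, less an arbitrarily small margin.

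### B. Coupling the 1D problems by route guidance

**Definition.** Let $0\le\delta\le1$. A *$\delta$-guided evolution* consists of a density $0\le\rho\le\rho_{max}$, bounded normal boundary flows $\phi_{in},\phi_{out}$, and a flux

$$
F=f\,\vec d_{\theta+\vartheta},\qquad 0\le f\le c,\qquad|\vartheta|\le\delta ,
$$

all measurable in space and time, which conserve vehicles. That is, for every Lipschitz $\psi$ on $D$ and every $T>0$,

$$
\int_D\psi\,(\rho(T)-\rho(0))=\int_0^T\Big(\int_D F\cdot\nabla\psi+\int_{\Gamma_{in}}\psi\phi_{in}-\int_{\Gamma_{out}}\psi\phi_{out}\Big)dt. \tag{3}
$$

Its throughput is $\limsup_{T\to\infty}T^{-1}\int_0^T\int_{\Gamma_{out}}\phi_{out}$. We denote the supremum of all such throughputs by $Q(\delta)$ and set $G(\delta)=Q(\delta)-Q(0)$.

The definition admits any combination of entry metering, exit control, reduced speed limits and guidance, with or without feedback. Our lower bounds use only steady states of (1) with a time-independent guided direction.

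**Lemma 1.** *If $\gamma:[0,1]\to[0,1]$ has bounded variation, then*

$$
Q(\delta)\le\int_0^1c(\gamma(\eta),\eta)\,d\eta+\delta\,(\max c)\operatorname{Var}\gamma .
$$

*Proof.* First let $\gamma$ be Lipschitz with values in $(0,1)$. For small $r>0$, the function

$$
\psi=\min\{1,\max\{0,(\xi-\gamma(\eta))/r\}\}
$$

equals $0$ on the entry and $1$ on the exit. On the strip $\gamma<\xi<\gamma+r$ we have $F\cdot\nabla\psi\le r^{-1}c\,(1+\delta|\gamma'|)$, and elsewhere $\nabla\psi=0$. Divide (3) by $T$, then let $T\to\infty$ and $r\to0$.

A general $\gamma$ is the almost everywhere limit of such functions with no larger variation, obtained by mollifying and contracting towards $1/2$. ∎

Call $\gamma$ an *$\epsilon$-cut* if $c(\gamma(\eta),\eta)\le m(\eta)+\epsilon$ for all $\eta$. By uniform continuity there are piecewise constant $\epsilon$-cuts for every $\epsilon>0$. Since the steady flux $(m(\eta),0)$ is admissible, Lemma 1 gives

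$$
Q(0)=\int_0^1m\,d\eta .
$$

Thus, without guidance, the throughput of [1] cannot be improved beyond its margin. With guidance, every $\epsilon$-cut gives

$$
G(\delta)\le\epsilon+\delta\,(\max c)\operatorname{Var}\gamma. \tag{4}
$$

In particular, the gain is $O(\delta)$ whenever $\xi^*$ has bounded variation.

## III. LIMITS OF CONTROL DESIGN

We first construct a steady state with a large gain, then construct cuts of small variation, and then show that the two match.

For an integer $k\ge2$, let $\mathcal N_k$ be the set of $c\in C^k(D)$ with $|\partial^\nu(c-1)|\le\frac12$ for all $|\nu|\le k$. Put

$$
q_k=\frac{2(k-1)}{k^2},\qquad p_k=\frac1{1+q_k},\qquad\Lambda(x)=1+\ln\frac1x .
$$

Unless stated otherwise, $C$ denotes positive constants that depend only on $k$.

### A. Case of straight lines

#### 1) Steady state with a large gain

**Lemma 2.** *Let $n,b$ be positive integers with $n$ odd, and let $0<a\le\frac14$. For the capacity*

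$$
c=1+a(n+3)^2\sin^2\!\big(\pi(b\eta-2\xi)\big)-a\cos(2\pi n\xi) \tag{5}
$$

*there is a strictly congested steady state of (1), with a smooth direction satisfying $|\vartheta|\le3a/(nb)$, whose throughput exceeds $Q(0)$ by more than $a/3$.*

The first wave in (5) creates slanted valleys of low capacity, and every line $\eta=\text{const}$ meets two of them half a domain apart. The second wave decides which of the two is lower. As on a vernier scale, the two valleys exchange roles at a frequency equal to the product $nb$.

*Proof.* Put $u=\pi(b\eta-2\xi)$ and $z=\pi nb\eta$, so that $2\pi n\xi=z-nu$.

For fixed $\eta$, the variable $u$ covers a closed interval of length $2\pi$. This interval contains both an even and an odd multiple $j\pi$. At these points $c=1-(-1)^ja\cos z$, because $n$ is odd. Hence $m\le1-a|\cos z|$ and

$$
Q(0)\le1-2a/\pi. \tag{6}
$$

Now let $F=(\partial_\eta\Psi,-\partial_\xi\Psi)$ with $\Psi=(1-0.3a)\eta-\frac{a}{\pi nb}\cos u\sin z$. Explicitly,

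$$
F_1=1-0.3a-a\cos u\cos z+\frac an\sin u\sin z,\qquad F_2=\frac{2a}{nb}\sin u\sin z .
$$

This field is divergence free, is tangent to the closed sides, and carries the total flow $1-0.3a$. By the Cauchy–Schwarz inequality $F_1\ge1-1.3a$, so its angle satisfies

$$
|\vartheta|\le\frac{2a}{nb\,(1-1.3a)}\le\frac{3a}{nb}. \tag{7}
$$

It remains to check the capacity constraint. Since $(n-1)/2$ is an integer,

$$
|\cos(z-nu)-\cos u\cos z|\le|e^{inu}-\cos u|\le2\big|\sin\tfrac{n-1}2u\big|+|\sin u|\le n|\sin u| .
$$

With $y=(n+3)|\sin u|$, it follows that

$$
c-|F|\ge c-F_1-|F_2|\ge a\,(0.3+y^2-y)\ge a/20 .
$$

Therefore (2) with $f=|F|$ is a strictly congested steady state. As in [1], it is held by a saturated entry demand and a time-independent exit supply. By (6), its gain is at least $(2/\pi-0.3)a>a/3$. ∎

#### 2) Nearly optimal cuts

**Proposition 1.** *For $c\in\mathcal N_k$ and $0<\epsilon\le1$ there is an $\epsilon$-cut with*

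$$
\operatorname{Var}\gamma\le C\epsilon^{-q_k}\Lambda(\epsilon)^C .
$$

*For $k=2$ the logarithmic factor can be omitted.*

The proof takes three lemmas. The first is a form of the classical approximation bound for concave functions [11].

**Lemma 3.** *Let $\mathcal G$ be a nonempty, uniformly bounded family of $C^2$ functions on a compact interval $J$, with $|g^{(j)}|\le M|J|^{-j}$ for $j=1,2$, where $M>0$. Then $J$ can be divided into at most $4\lceil2\sqrt{M/\epsilon}\,\rceil$ intervals such that, on each of them, some $g\in\mathcal G$ and some quadratic polynomial $R$ satisfy*

$$
g\le R\le\inf\mathcal G+\epsilon .
$$

*Proof.* Rescale to $J=[0,1]$. Put $N=\lceil2\sqrt{M/\epsilon}\,\rceil$ and $\omega=M/N^2\le\epsilon/4$. The functions $\tilde g=g-Mt^2/2$ and their infimum $H$ are concave, with slopes in $[-2M,M]$.

Divide $J$ at the multiples of $1/N$, and also where the slope of $H$ passes a multiple of $M/N$. This gives at most $4N$ intervals. On one of them, let $\ell$ be a supporting line of $H$ at the midpoint, so that $0\le\ell-H\le\omega$.

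Choose $g$ with $\tilde g\le H+\omega$ at the midpoint. Then $\tilde g-\ell+\omega$ is concave, nonnegative, and at most $2\omega$ at the midpoint. It is therefore at most $4\omega$ on the whole interval. Take $R=\ell+3\omega+Mt^2/2$. ∎

Applied to the family $\{c(\xi,\cdot)\}$, Lemma 3 gives a piecewise constant $\epsilon$-cut with

$$
\operatorname{Var}\gamma\le8\sqrt{M/\epsilon}+4\qquad\text{whenever }|\partial_\eta c|,\ |\partial^2_\eta c|\le M. \tag{8}
$$

This proves Proposition 1 for $k=2$.

For larger $k$ we use semialgebraic geometry. Call a set or a function *tame* if it is semialgebraic and the number and degrees of the polynomials describing it are bounded in terms of $k$. Their coefficients are arbitrary. We need three standard facts [12], [16].

- A set defined from tame sets by a first-order formula of bounded length is tame.
- A tame subset of $\mathbb R$ consists of at most $C$ points and intervals.
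- After removing at most $C$ points, the domain of a tame function of one variable consists of open intervals on which the function is *regular*. This means that it is $C^3$ and that each of its first three derivatives has constant sign, possibly zero.

In particular, a tame function from an interval to $[0,1]$ has variation at most $C$.

If $g$ is regular on an interval and $|g|\le M$ there, then at distance at least $r$ from the ends

$$
|g'|\le2M/r,\qquad|g''|\le16M/r^2. \tag{9}
$$

Indeed, $|g'|$ is monotone, so it is at least $|g'(\eta)|$ along a segment of length $r$ on one side of $\eta$. This gives the first bound. Applying the same argument to $g$ and then to $g'$, each time with $r/2$, gives the second. This device, and the interpolation between boundary curves in Lemma 5, come from Yomdin–Gromov parametrization [13, Section 4].

**Definition.** An *arc* is a pair of tame functions $\gamma:I\to[0,1]$ and $\sigma:I\to\mathbb R$, on an interval $I\subset[0,1]$, such that $c(\gamma(\eta),\eta)\le\sigma(\eta)$. It *covers* $\eta\in I$ if $\sigma(\eta)\le m(\eta)+\epsilon$. In that case we also say that it covers the bottleneck point $(\xi^*(\eta),\eta)$.

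**Lemma 4.** *If $N$ arcs together cover $[0,1]$, there is an $\epsilon$-cut with $\operatorname{Var}\gamma\le CN\ln(2N)$.*

*Proof.* Extend each $\sigma_i$ by $+\infty$. Let $i(\eta)$ be the least index that minimizes $\sigma_i(\eta)$. Then $\gamma(\eta)=\gamma_{i(\eta)}(\eta)$ is an $\epsilon$-cut.

For $i<j$ the set $\{\sigma_i\le\sigma_j\}$ is tame. Hence $i(\cdot)$ is constant on finitely many intervals, some of which may be points, and any two indices alternate at most $C$ times.

Szemerédi's bound for Davenport–Schinzel sequences [14] (see also [15]) implies that a word on $N$ letters, with no equal neighbours and no alternating subsequence of length $s$, has length at most $C_sN\ln(2N)$. This bounds the number of maximal intervals of constancy. Each contributes at most $C$ to the variation, including the jumps at its ends. ∎

For $1/l\in\mathbb N$, an *$l$-square* is a closed square of the grid of mesh $l$ in $D$. A *row* consists of all $l$-squares over the same $\eta$-interval $I$.

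Let $P_S$ be the Taylor polynomial of $c$ of degree $k-1$ at the centre of the $l$-square $S$. On $S$,

$$
|\partial^\nu(c-P_S)|\le l^{k-|\nu|},\qquad|\nu|\le2. \tag{10}
$$

Put $\tau=l^k$ and $s_S(\eta)=\min\{P_S(\xi,\eta):(\xi,\eta)\in S\}$. This function is tame, and (10) gives

$$
m\le s_S+\tau\quad\text{on }I, \tag{11}
$$

$$
s_S(\eta)\le P_S(\xi^*(\eta),\eta)\le m(\eta)+\tau\quad\text{if }(\xi^*(\eta),\eta)\in S. \tag{12}
$$

The leftmost minimizer of $P_S(\cdot,\eta)$, together with $\sigma=s_S+\tau$, is an arc. We call it the *Taylor arc* of $S$. If $2\tau\le\epsilon$, it covers every bottleneck point in $S$.

Taylor arcs alone would require about $\epsilon^{-2/k}$ squares. The next lemma provides the saving. When a square is divided into $B^2$ parts, only $O(B)$ of them need to be kept, because the others can be treated jointly along the whole row.

**Lemma 5.** *There is an integer $K=K(k)$ with the following property. Let $c\in\mathcal N_k$, let $l^k\ge\epsilon/2$, and let $B\ge2$ be an integer. Then there are at most*

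$$
CB^{K+1}\,l^{k/2-1}\epsilon^{-1/2}
$$

*arcs such that, in each $l$-square, the bottleneck points they do not cover lie in at most $KB$ of the $(l/B)$-squares.*

*Proof.* Fix a row, and divide its interval $I$ into $B$ equal closed intervals $J$.

*Step 1: comparing two squares.* Let $S,T$ be squares of the row, possibly equal. Define

$$
Z_\eta=\{\xi:(\xi,\eta)\in S,\ P_S(\xi,\eta)\le s_T(\eta)+2\tau\},\qquad W=\{\eta\in I:s_S(\eta)\ge s_T(\eta)-2\tau\}.
$$

From (11) and (12) we obtain two implications:

$$
(\xi^*(\eta),\eta)\in S\ \Rightarrow\ \xi^*(\eta)\in Z_\eta,\qquad\qquad(\xi^*(\eta),\eta)\in T\ \Rightarrow\ \eta\in W. \tag{13}
$$

The set $Z_\eta$ has at most $k$ components. Write them from left to right as $[\gamma_{i,0}(\eta),\gamma_{i,1}(\eta)]$, allowing single points. For $0\le t\le1$, wherever the $i$-th component exists, put

$$
\gamma_{i,t}=(1-t)\gamma_{i,0}+t\gamma_{i,1},\qquad e_{i,t}(\eta)=P_S(\gamma_{i,t}(\eta),\eta)-s_T(\eta).
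$$

These functions of $\eta$ are tame, uniformly in $t$. Moreover, $e_{i,t}$ is a polynomial in $t$ of degree less than $k$. Fix $k$ equally spaced interpolation nodes in $[0,1]$.

There is a set $E(S,T)$ of at most $C$ points, including the ends of $I$, such that on each component of $I\setminus E(S,T)$:

- membership in $W$ and the number of components of $Z_\eta$ are constant;
- the functions $\gamma_{i,0}$ and $\gamma_{i,1}$ are regular, and so is $e_{i,t}$ for each of the $k$ nodes $t$.

Call $J$ *clean* for $(S,T)$ if its distance from $E(S,T)$ is at least $|J|$. Each point of $E(S,T)$ spoils at most three intervals. Hence at most $K$ intervals are not clean for $(S,T)$, where $K$ depends only on $k$.

*Step 2: one family for many squares.* Suppose that $T$ contains a bottleneck point over $J$. Let $S$ be any square of the row such that $J$ is clean for $(S,T)$.

By (13), the component of $I\setminus E(S,T)$ containing $J$ meets $W$, so it lies in $W$. On this component $|e_{i,t}|\le2\tau$. The upper bound comes from the definition of $Z_\eta$, and the lower bound from that of $W$.

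Apply (9) to $e_{i,t}$ at the nodes, and use Lagrange interpolation in $t$. Apply (9) also to $\gamma_{i,0}$ and $\gamma_{i,1}$, whose values lie in an interval of length $l$. On $J$ we obtain

$$
|e_{i,t}^{(j)}|\le C\tau|J|^{-j},\qquad|\gamma_{i,t}^{(j)}|\le Cl|J|^{-j}\qquad(j=1,2;\ 0\le t\le1).
$$

Now consider

$$
g(\eta)=c(\gamma_{i,t}(\eta),\eta)-s_T(\eta)=e_{i,t}(\eta)+(c-P_S)(\gamma_{i,t}(\eta),\eta).
$$

By (10), the chain rule and $|J|\le l$, this function is $C^2$ on $J$ and satisfies $|g^{(j)}|\le C\tau|J|^{-j}$ for $j=0,1,2$.

Let $\mathcal G(T,J)$ be the family of all these functions, for all such $S$ and all $i,t$. If it is nonempty, Lemma 3 yields at most $C\sqrt{\tau/\epsilon}$ arcs of the form $(\gamma_{i,t},\,s_T+R)$. They cover every $\eta\in J$ at which one of the curves $\gamma_{i,t}$ passes through $\xi^*(\eta)$. By (13), this proves the following statement, which is vacuous if the family is empty.

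(∗) *The arcs of $\mathcal G(T,J)$ cover all bottleneck points over $J$ in every square $S$ such that $J$ is clean for $(S,T)$.*

The number of these arcs does not depend on the number of squares in the row.

*Step 3: few families suffice.* We use a count of the Kővári–Sós–Turán type [17]. Start with no arcs. Call a square *pending* on $J$ if it contains an uncovered bottleneck point over $J$.

As long as possible, choose a square $T$ and a set $U$ of $K+1$ intervals on all of which $T$ is pending. Add the arcs of $\mathcal G(T,J)$ for every $J\in U$.

For each square $S$ of the row, some $J\in U$ is clean for $(S,T)$. By (∗), no square is now pending on all of $U$, so $U$ is never chosen again. The process therefore stops after using at most

$$
(K+1)\binom B{K+1}\le B^{K+1}
$$

families. At that point each square is pending on at most $K$ intervals, so its uncovered bottleneck points lie in at most $KB$ small squares. Summing $CB^{K+1}\sqrt{\tau/\epsilon}$ over the $1/l$ rows completes the proof. ∎

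*Proof of Proposition 1 for $k\ge3$.* Let $w$ and $h$ be the largest integer powers of $2$ with

$$
w\le\epsilon^{(k-2)/k^2},\qquad2h^k\le\epsilon .
$$

Then $h\le w\le1$. Write $w/h=2^{j_*}$, and define

$$
j_0=0,\qquad j_{i+1}=\min\Big\{j_*,\ j_i+1+\Big\lfloor\frac{j_i}{2K+2}\Big\rfloor\Big\}.
$$

This sequence grows geometrically, so it reaches $j_*$ after $d\le C\ln(2+j_*)$ steps. Consequently $d+K^d\le C\Lambda(\epsilon)^C$.

For each $i<d$, apply Lemma 5 with $l_i=w2^{-j_i}$ and $B_i=2^{j_{i+1}-j_i}$. Its hypothesis holds because $l_i\ge2h$. Each application uses only the Taylor polynomials of its own scale, so the bounds implicit in "tame" do not grow with $i$. Since $k\ge3$,

$$
B_i^{K+1}\le2^{K+1}2^{j_i/2},\qquad l_i^{k/2-1}\le w^{k/2-1}2^{-j_i/2}.
$$

Each application thus uses at most $Cw^{k/2-1}\epsilon^{-1/2}\le C\epsilon^{-q_k}$ arcs.

The bottleneck points left uncovered by all these arcs lie in at most

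$$
w^{-2}\prod_{i<d}(KB_i)=\frac{K^d}{wh}\le CK^d\epsilon^{-q_k}
$$

of the $h$-squares. Add the Taylor arcs of these squares. Now $[0,1]$ is covered by at most $C(d+K^d)\epsilon^{-q_k}$ arcs, and Lemma 4 applies. ∎

#### 3) The sharp exponent

**Problem 1.** Given the smoothness $k$ of the capacity, find the largest possible order of $G(\delta)$ as $\delta\to0$.

**Theorem 1.** *Let $k\ge2$ be an integer, and consider the straight field on $D=[0,1]^2$.*

*(a) Every $c\in\mathcal N_k$ satisfies $G(\delta)\le C\delta^{p_k}\Lambda(\delta)^C$ for $0<\delta\le1$. For $k=2$ the logarithmic factor can be omitted.*

*(b) For every $0<\delta\le1$, some trigonometric polynomial $c\in\mathcal N_k$ satisfies $G(\delta)\ge C^{-1}\delta^{p_k}$.*

*(c) There is a single $c\in\mathcal N_k$ with $G(\delta)\ge C^{-1}\delta^{p_k}\Lambda(\delta)^{-2k-4}$ for all $0<\delta\le1$.*

*Proof.* (a) Combine (4) with Proposition 1 for $\epsilon=\delta^{p_k}$. For this choice, $\delta\epsilon^{-q_k}=\epsilon$.

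(b) In Lemma 2, let $n$ be the least odd integer with $n\ge\delta^{-p_k/k}$, and put

$$
b=\lceil n^{1-2/k}\rceil,\qquad a=a_0n^{-k}.
$$

The derivatives of $c-1$ up to order $k$ are bounded on all of $\mathbb R^2$ by $Ca(n^2b^k+n^k)\le Ca_0$. Hence $c\in\mathcal N_k$ for a small constant $a_0=a_0(k)\le\frac14$.

Since $k+2-2/k=k/p_k$, the angle used is at most $3a_0n^{-k/p_k}\le\delta$. Since $n\le3\delta^{-p_k/k}$, the gain is at least $a/3\ge C^{-1}\delta^{p_k}$.

(c) For $j\ge1$, let $c_j$ be the capacity from (b) for the angle $2^{-j}$, and let $a_j$ be its amplitude. Put $w_j=1/(10j^2)$, and choose disjoint intervals $[\eta_j-w_j,\eta_j+2w_j]\subset[0,1]$. Let $\zeta$ be smooth, supported in $(-1,2)$, and equal to $1$ on $[0,1]$. With $t_j=(\eta-\eta_j)/w_j$, define

$$
c=1+\sum_{j\ge1}w_j^{k+1}\,\zeta(t_j)\,\big(c_j(\xi,t_j)-1\big).
$$

The $j$-th term has $C^k$ norm at most $Ca_0w_j$, so $c\in\mathcal N_k$ if $a_0$ is small enough.

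On the strip $0\le t_j\le1$, the capacity is (5) in the variables $(\xi,t_j)$, with amplitude $w_j^{k+1}a_j$. Let $F$ be the corresponding flux from Lemma 2. Use the flux $(F_1,w_jF_2)(\xi,t_j)$ on this strip and $(m(\eta),0)$ elsewhere.

This field is divergence free, because $F_2$ vanishes on the edges of the strip. It respects the capacity, and its angle is at most $2^{-j}$. Its gain is at least $w_j^{k+2}a_j/3$. Choosing $j$ with $2^{-j}<\delta\le2^{1-j}$ proves the claim. ∎

By (4), part (b) also shows that the exponent $q_k$ in Proposition 1 cannot be lowered.

#### 4) Kernel-smoothed capacities

In [1], the maximal density is reconstructed with a Gaussian kernel. It is then infinitely smooth, and the relevant parameter is the size $L$ of the district measured in kernel widths.

For an integer $L\ge1$, let $\mathcal M_L$ consist of the convolutions of a measurable density $\mu:\mathbb R^2\to[\frac12,2]$ with the Gaussian kernel of standard deviation $1/L$, restricted to $D$. This corresponds to a bounded road density and a uniform speed limit. Let $G_L(\delta)$ be the supremum of $G(\delta)$ over $c\in\mathcal M_L$.

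**Theorem 2.** *For the straight field on $[0,1]^2$, and with an absolute constant $C$,*

$$
C^{-1}\min\{1,(\delta L)^{2/3}\}\le G_L(\delta)\le C\min\{1,(\delta L)^{2/3}\}\qquad\text{if }L^{-4}\le\delta\le1 .
$$

*If $0<\delta\le L^{-4}$, then $C^{-1}\delta L^2\le G_L(\delta)\le C_\kappa\,\delta^{1-\kappa}L^2$ for every $\kappa>0$.*

*Proof.* For the upper bounds, note that $c\le2$ and $|\partial^\nu c|\le C_\nu L^{|\nu|}$. Lemma 1 with a constant $\gamma$ gives $G\le2$. Inequalities (4) and (8), with $M=CL^2$ and $\epsilon=(\delta L)^{2/3}$, give $G\le C(\delta L)^{2/3}$.

If $\delta\le L^{-4}$, fix an integer $k>\max\{2,2/\kappa\}$ and use the grid of mesh $1/\lceil L\delta^{-1/k}\rceil$. The Taylor error on each square is at most $\tau=C_k\delta$. The Taylor arcs formed with this $\tau$ cover $[0,1]$ with $\epsilon=2\tau$, and there are at most $4L^2\delta^{-2/k}$ of them. Lemma 4 and (4) give the last upper bound, since $\ln L\le\Lambda(\delta)$.

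For the lower bounds, take $b=L$ and $n\le L$ in (5). Both wave vectors have length at most $2\pi\sqrt5\,L$, so the convolution damps these waves by factors bounded away from zero. Hence $c\in\mathcal M_L$ whenever $an^2\le a_*$, where $a_*\le\frac14$ is a small absolute constant.

Let $n$ be the largest odd integer not exceeding $\max\{1,\min\{L,(\delta L)^{-1/3}\}\}$. It is at least a third of that number. Lemma 2 with

$$
a=\min\{a_*n^{-2},\ \delta nL/3\}
$$

gives $G_L(\delta)\ge a/3$. This is of order $1$ for $\delta\ge L^{-1}$, of order $(\delta L)^{2/3}$ for $L^{-4}\le\delta\le L^{-1}$, and of order $\delta L^2$ for $\delta\le L^{-4}$. ∎

### B. Coordinate transformation

For a curved field, [1] and [5] use coordinates with

$$
d\xi=\alpha\,(\cos\theta\,dx+\sin\theta\,dy),\qquad d\eta=\beta\,(-\sin\theta\,dx+\cos\theta\,dy),
$$

where $\alpha$ and $\beta$ are positive. We make the following assumptions, for some integer $k\ge2$.

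- The coordinates form a bi-Lipschitz $C^1$ map of $D$ onto a region $\{\eta_{min}\le\eta\le\eta_{max},\ \xi_{min}(\eta)\le\xi\le\xi_{max}(\eta)\}$. The graphs of $\xi_{min}$ and $\xi_{max}$ are the entry and the exit.
- These two functions are continuous, are $C^k$ on finitely many closed pieces, and differ except possibly at $\eta_{min}$ and $\eta_{max}$.
- The rescaled capacity $\bar c=c/\beta$ is the restriction of a $C^k$ function of $(\xi,\eta)$.

**Theorem 3.** *Under these assumptions, $Q(0)=\int\min_\xi\bar c\,d\eta$, and the bound of Theorem 1(a) holds with a multiplicative constant that also depends on the network.*

*Proof.* The area element is $d\xi\,d\eta/(\alpha\beta)$. Hence (3) keeps its form in the new coordinates, with density $\rho/(\alpha\beta)$ and flux

$$
\bar F=\big(f\cos\vartheta/\beta,\ f\sin\vartheta/\alpha\big),\qquad0\le\bar F_1\le\bar c,\quad|\bar F_2|\le C\delta .
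$$

The steady flux $\bar F=(\min_\xi\bar c,\,0)$ gives the lower bound for $Q(0)$.

Put $X(s,\eta)=(1-s)\xi_{min}(\eta)+s\,\xi_{max}(\eta)$. If $\gamma$ takes values in $[0,1]$, the curve $X(\gamma(\eta),\eta)$ has variation at most $C(1+\operatorname{Var}\gamma)$. Repeat the proof of Lemma 1 along this curve.

Because the entry and exit may meet, multiply $\psi$ by a Lipschitz cutoff in $\eta$ that vanishes near both ends and has variation $2$. This adds at most $C\delta$ to the estimate. The omitted exit flow tends to zero as the cutoff increases to $1$. We obtain

$$
Q(\delta)\le\int\bar c\big(X(\gamma(\eta),\eta),\eta\big)\,d\eta+C\delta\,(1+\operatorname{Var}\gamma).
$$

The function $\bar c(X(s,\eta),\eta)$ is $C^k$ on finitely many rectangles. On each of them it belongs to $\mathcal N_k$ after affine rescaling of $\eta$ and of its values. Apply Proposition 1 on each rectangle and join the cuts. Letting $\epsilon\to0$ at $\delta=0$ gives the formula for $Q(0)$, and taking $\epsilon=\delta^{p_k}$ gives the bound on $G$. ∎

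## IV. NUMERICAL EXAMPLE

### A. Urban network

We take the capacity (5) with $b=10$ and $a=(n+3)^{-2}$. The district is crossed by a fixed family of slanted bands, across which the capacity varies between about $1$ and $2$. A weak ripple with $n$ periods is superposed along the driving direction.

### B. Result

The table evaluates the bounds from the proof of Lemma 2. No simulation is involved. The unguided throughput is slightly below $1$ in each case.

| $n$ | ripple $a$ | angle used (rad), at most | gain, at least | gain per radian, at least |
|---|---|---|---|---|
| 1 | 1/16 | $1.37\cdot10^{-2}$ | $2.10\cdot10^{-2}$ | 1.5 |
| 3 | 1/36 | $1.93\cdot10^{-3}$ | $9.35\cdot10^{-3}$ | 4.8 |
| 9 | 1/144 | $1.56\cdot10^{-4}$ | $2.33\cdot10^{-3}$ | 14.9 |
| 27 | 1/900 | $8.25\cdot10^{-6}$ | $3.74\cdot10^{-4}$ | 45 |

In the first row, a deviation of less than one degree raises the throughput by more than two percent. As the ripple becomes finer, the gain per radian grows without bound, although the second derivatives of the capacity remain bounded.

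## V. CONCLUSIONS

At fixed capacity, the throughput of topology-based boundary control can be improved beyond its margin only by changing the direction of the flow. For a straight field and a $C^k$ capacity, $k\ge2$, a change of at most $\delta$ yields a gain whose sharp exponent is $k^2/(k^2+2k-2)$. The upper bound persists for curved fields under the assumptions of Section III-B. Time-independent guidance and exit supplies already attain this exponent, so feedback cannot improve it.

These results concern the largest gain over a class of networks, and a particular network may gain much less. We have not optimized the constants. We do not know whether the logarithmic factor in Theorem 1(a) is needed for $k\ge3$.
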